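# Separating Maximally Violated Comb Inequalities Is Hard on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comb inequalities are among the main cutting planes for the Traveling Salesman Problem (TSP). A point of the subtour polytope violates a comb inequality by at most 1/2. Fleischer and Tardos showed that when the support graph of the point is planar, one can in polynomial time find a violated comb inequality or certify that none is violated by 1/2.

We show that, unless P = NP, this guarantee is lost as soon as the genus is one or a single vertex is added. It is NP-hard to distinguish points of the subtour polytope that violate some comb inequality by 1/2 from points that satisfy all comb inequalities. This holds for quarter-integral points whose graph embeds in the torus, and for quarter-integral points whose graph becomes planar when one vertex is deleted. We also show that the planar guarantee is tight. For every even $q\ge4$, it is NP-hard to distinguish $1/q$-integral points with planar graphs that violate some comb inequality by 1/2 from those that violate none by more than $1/q$. In particular, deciding whether a maximally violated comb exists is NP-complete in planar graphs.

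## 1 Introduction

A cutting plane algorithm for the symmetric traveling salesman problem works with a vector $x$ indexed by the pairs of a vertex set $V$. The *graph of* $x$, written $G_x$, consists of the pairs $e$ with $x_e>0$. For disjoint vertex sets $A$ and $B$, let $x(A)$ be the total value of the edges inside $A$, and $x(A,B)$ the total value of the edges between $A$ and $B$. Put $d(A)=x(A,V\setminus A)$. The *subtour polytope* consists of the vectors $x\geq0$ with

$$d(\{v\})=2\quad (v\in V),\qquad d(A)\ge2\quad(\emptyset\ne A\subsetneq V).$$

All points in this paper lie in this polytope. A set $A$ is *tight* if $d(A)=2$. A point is *$1/q$-integral* if its entries are multiples of $1/q$.

A *comb* $\mathcal C$ has a *handle* $H\subset V$ and an odd number $t\ge3$ of pairwise disjoint *teeth* $T_1,\dots,T_t$. The sets $A_j=T_j\cap H$ and $B_j=T_j\setminus H$ must all be nonempty. The *comb inequality*

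$$x(H)+\sum_{j=1}^t x(T_j)\le |H|+\sum_{j=1}^t|T_j|-\frac{3t+1}{2}\tag{1}$$

defines a facet of the TSP polytope [9]. We measure a comb by its *excess*

$$\operatorname{ex}_x(\mathcal C)=d(H)+\sum_{j=1}^t d(T_j)-3t,$$

which is an affine function of $x$. The following facts are known; see [8, 13] for the first two and [15] for a use of the third.

**Proposition 1.1** *Let $F$ be the set of edges that leave $H$ and lie inside no tooth.*

1. *The left side of (1) exceeds the right side by $(1-\operatorname{ex}_x(\mathcal C))/2$.*
2. *We have*
$$\operatorname{ex}_x(\mathcal C)=x(F)+\sum_{j=1}^t\bigl(d(T_j)+x(A_j,B_j)-3\bigr),\tag{2}$$
*where $x(F)$ is the total value of $F$. Every term is nonnegative. The excess is zero exactly when $x(F)=0$ and all $A_j$, $B_j$ and $T_j$ are tight.*
3. *If $x$ is half-integral, the excess is an integer.*

**Proof:** The degree constraints give $d(A)=2|A|-2x(A)$, which implies the first and third statements. For the second, use $d(H)=x(F)+\sum_j x(A_j,B_j)$, and note that the $j$th term of the sum in (2) equals $(d(A_j)+d(B_j)+d(T_j))/2-3$. ■

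Thus a comb is violated when its excess is less than one. When its excess is zero, it is violated by 1/2 and is called *maximally violated*.

Polynomial separation algorithms are known for combs whose teeth have two vertices [14], and for combs with a fixed number of teeth [4]. Finet and Drouin-Touchette [6] recently proved that general comb separation is NP-hard.

Maximally violated combs look much easier, because their teeth can be read off from the minimum cuts of $G_x$. Applegate, Bixby, Chvátal, and Cook [1] observed that every requirement on such a comb, except disjointness of the teeth, is a linear equation over GF(2). Fleischer and Tardos [8] overcame the disjointness requirement in planar graphs. If the teeth in a solution of the equations overlap, they extract a different comb that is still violated, although perhaps only slightly. This gives a polynomial algorithm for the following task when $G_x$ is planar.

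> $(\ast)$ Find a violated comb, or certify that no comb is maximally violated.

Later algorithms avoid the disjointness requirement by enlarging the class of inequalities. Caprara, Fischetti, and Letchford [3] find maximally violated mod-2 cuts in any graph. Letchford [13] separates domino-parity inequalities in planar graphs. Fleischer, Letchford, and Lodi [7] separate a superclass of the simple combs. None of these algorithms has to return a comb. In computations, the planar algorithm of [13] is applied to nonplanar solutions after a heuristic planarization [5].

Two questions about $(\ast)$ remain. Can planarity be dropped, or at least relaxed? And when a point with a planar graph has a maximally violated comb, can we find one, or at least a comb with substantial violation? In this paper we give negative answers, assuming P ≠ NP.

* It is NP-hard to distinguish points with a maximally violated comb from points with no violated comb. This holds for quarter-integral points whose graph has maximum degree four and is given with an embedding in the torus (Theorem 4.1). So among the orientable surfaces, $(\ast)$ is polynomial only on the sphere.
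* The same holds for quarter-integral points whose graph is planar apart from one vertex of degree eight (Theorem 5.1).
* For $1/q$-integral points with planar graphs, where $q\geq4$ is even, it is NP-hard to distinguish points with a maximally violated comb from points with no comb violated by more than $1/q$ (Theorem 5.2).

The last bound is exact. Violations at such a point are multiples of $1/q$, so the algorithm of [8] achieves violation at least $1/q$ whenever a maximally violated comb exists. We know of no earlier hardness result for $(\ast)$ on a fixed surface, or for maximally violated combs in planar graphs. We do not settle $(\ast)$ for the projective plane or the Klein bottle, and the points we construct are not vertices of the subtour polytope.

Section 2 translates combs into closed curves in a drawing. Section 3 justifies the translation. Section 4 gives the drawing on the torus, and Section 5 adapts it to the other two cases.

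## 2 Outline of the Reduction

In [8], the possible teeth of a maximally violated comb are viewed as curves between faces of $G_x$, and a comb as a closed curve assembled from them. We go in the opposite direction. We draw the curves first, and then build a point around them.

Let $\Sigma$ be the sphere or the torus. A *diagram* is a piecewise linear drawing in $\Sigma$ of a graph of maximum degree three. Edges are simple curves. They meet only at common ends and at transversal *crossings*, and each crossing involves two edges. The crossings cut the edges into *arcs*, and one arc is *marked*. The components of the complement of the drawing are its *regions*. A diagram may also have *pins*, which are four points lying in regions. Pins are needed only in Section 5.1.

A *coloring* gives each region the color 0 or 1. Its *boundary* is the set of arcs with different colors on their two sides. The boundary contains an even number of the arcs at every vertex and at every crossing. If it meets a crossing, there are three possibilities:

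* it contains two opposite arcs, and *passes* through the crossing;
* it contains two consecutive arcs, and makes a *turn*;
* it contains all four arcs, and has a *collision*.

The *penalty* of a coloring is the number of turns plus twice the number of collisions. If there are pins, we add the number of pins of the less frequent color. A boundary without collisions is a union of disjoint simple closed curves.

The next lemma is proved in Section 3.

**Lemma 2.1** *Given a diagram, we can construct in polynomial time two half-integral points $x^0,x^1$ of the same subtour polytope with the following properties.*

*(a) Without pins, $G_{x^0}\cup G_{x^1}$ has maximum degree four and comes with an embedding in $\Sigma$. With pins, this holds after one vertex of degree eight is deleted.*

*(b) If some coloring has penalty zero and has the marked arc in its boundary, then some comb has excess zero at both points.*

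*(c) If a comb has excess zero at $x^i$, then there is a coloring with nonempty boundary whose penalty is at most the excess of the comb at $x^{1-i}$. If $i=0$, this boundary contains the marked arc.*

The advantage of having two points is that we can control all violated combs at their midpoint by studying only combs of excess zero.

**Corollary 2.2** *Let $x=(x^0+x^1)/2$. Under the hypothesis of (b), $x$ maximally violates a comb. If every coloring with nonempty boundary has penalty at least two, then $x$ violates no comb.*

**Proof:** The excess at $x$ is the average of the excesses at $x^0$ and $x^1$. This gives the first statement. Both excesses are nonnegative integers, so if their average is less than one, then one is zero and the other is at most one. Now apply (c). ■

We reduce from *exact cover*, which is NP-complete [10]. An instance consists of sets $S_0,\dots,S_{m-1}\subseteq\{1,\dots,p\}$. It asks for $y\in\{0,1\}^p$ with

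$$\sum_{j\in S_k}y_j=1\qquad(k=0,\dots,m-1).\tag{3}$$

Finding noncrossing paths and cycles in a drawing has long been known to be hard [12]. Corollary 2.2 asks for more: when (3) has no solution, we must also exclude boundaries with a single turn. A closed curve with one turn corresponds to a *loop* in the sense of [8]. In the plane such a curve is always a boundary, which is why the planar algorithm succeeds. Our diagram on the torus has many closed curves with one turn, but none of the simple ones separates the surface. Figure 1 summarizes the reduction.

```
Draw each equation of (3) as a track along a cylinder.
In layer j, let a track run straight if y_j = 0,
    and wind twice around the cylinder if y_j = 1.
Close the cylinder to a torus, linking the tracks in series.
Construct x^0 and x^1 from this diagram.
Return (x^0 + x^1)/2.
```

Figure 1: Outline of the reduction

## 3 About Half-Integral Points

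In this section we prove Lemma 2.1. We first describe a family of points whose maximally violated combs are easy to identify. We then choose $x^0$ and $x^1$ from this family.

### 3.1 Points from Cubic Graphs

Let $C$ be a simple 3-connected cubic graph. Replace each vertex by a triangle of edges of value 1/2, with one corner for each incident edge. Replace each edge by a *chain* of zero to three edges of value 1 that joins the corresponding corners. A chain of length zero is a single vertex shared by two triangles. We call the result a *cubic point*. Points built from such triangles and chains are familiar; see for example [2].

Every vertex of a cubic point lies in exactly one chain. A *segment* is a nonempty set of consecutive vertices of a chain.

**Lemma 3.1** *A cubic point lies in the subtour polytope. Each of its tight sets is a segment or the complement of a segment.*

**Proof:** The degree constraints are immediate. Let $\emptyset\ne S\subsetneq V$, and call a triangle *split* if it has corners both in and outside $S$. Then $d(S)$ is the number of split triangles plus the number of chain edges leaving $S$.

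Suppose that one triangle lies inside $S$ and another lies outside $S$. They are joined by three internally disjoint paths of $C$. Each path contains a split triangle or a chain edge leaving $S$, so $d(S)\ge3$.

Otherwise we may assume, by complementing, that no triangle lies inside $S$. Divide $S$ into maximal segments. Each has two ends, counting both sides of a one-vertex segment. At each end there is a split triangle or a chain edge leaving $S$. Such an edge accounts for one end. A split triangle accounts for at most two, which belong to different chains.

If there is one segment, then $d(S)=2$. If there are more, then there are at least four ends. In that case $d(S)\le2$ would require two chains joining the same two triangles, which is impossible because $C$ is simple. ■

**Corollary 3.2** *Let a comb have excess zero at a cubic point $x$ with more than 12 vertices. Then every tooth is a segment. The edges of $G_x$ that leave the handle consist of exactly one chain edge inside each tooth.*

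**Proof:** By Proposition 1.1, the sets $A_j,B_j,T_j$ are tight. Suppose $T_j$ is not a segment. Then $V\setminus T_j$ is a segment containing two other teeth, so it has four vertices. The complements of $A_j$ and $B_j$ then have at least five vertices each. Hence $A_j$ and $B_j$ are segments and $|V|\le12$, a contradiction.

So $T_j$ is a segment. Its subsets $A_j$ and $B_j$ are too small to be complements of segments, so they are segments joined by one chain edge. Finally, $x(F)=0$. ■

### 3.2 Building the Two Points

Take a simplicial triangulation of $\Sigma$ in which the arcs of the diagram are paths and the pins are vertices. Subdivide it barycentrically three times. The resulting triangulation $Q$ has polynomial size, and:

(i) every 3-cycle bounds a triangle;

(ii) crossings and pins are at pairwise distance at least eight, and every arc has at least eight edges;

(iii) a triangle with one side on the diagram has its third vertex off the diagram.

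At each crossing, select one of the two curves through it. Call the two edges of $Q$ on this curve that meet at the crossing its *north edge* and its *south edge*. We also arrange that

(iv) the number of edges of $Q$ on an arc, not counting south edges, is odd for the marked arc and even for every other arc.

To correct the parity of an arc, subdivide a middle edge and join the new vertex to the two opposite vertices. Those two vertices are barycenters of triangles and are not adjacent, so (i)–(iii) continue to hold.

We now define $V$. *Double* every edge of $Q$ on the diagram, and one chosen edge at each pin, by placing two vertices beside it, one on each side. Place a single vertex on every other edge of $Q$. Each triangle of $Q$ now has one vertex for each of its sides. Join these by an *inscribed triangle* of edges of value 1/2. Join the two vertices of each doubled edge by an edge of value 1.

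The points $x^0$ and $x^1$ are obtained by changing these values near crossings and pins. A *port at $v$* is a triple $(v;r,r')$ of vertices in one of two states:

$$\text{open: } x_{vr}=x_{vr'}=x_{rr'}=\tfrac12,\qquad\qquad \text{closed: } x_{vr}=x_{vr'}=0,\ \ x_{rr'}=1.$$

**Crossings.** Let $a_0,b_0$ be the vertices of the north edge and $a_1,b_1$ those of the south edge, with $a_0$ and $a_1$ on the same side of the selected curve. The inscribed triangle at each of these four vertices is its port. So there is one port in each of the four corners of the crossing.

In $x^i$, the ports at $a_i$ and $b_i$ are open and the other two are closed. The edges of the path $a_i,a_{1-i},b_{1-i},b_i$ have value 1, and $a_ib_i$ has value 0. See Figure 2.

```
             x^0                               x^1

  open   a0       b0   open        closed   a0 ----- b0   closed
         |        |                         |        |
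closed   a1 ----- b1   closed        open   a1       b1   open
```

Figure 2: The chain and the four ports at a crossing

**Pins.** If there are pins, add one more vertex $z$. For each pin, the vertices $r,r'$ of its doubled edge give a port $(z;r,r')$. Two of these four ports are open in $x^0$ and closed in $x^1$. The other two are closed in $x^0$ and open in $x^1$.

**Lemma 3.3** *Both $x^0$ and $x^1$ are cubic points.*

**Proof:** We treat $x^0$. For $x^1$, exchange north and south.

Contract every south edge of $Q$. The two triangles on it collapse, and we merge the two remaining sides of each. By (i) and (ii), no other parallel edges arise. So we obtain a triangulation whose graph is simple. Let $C$ be its cubic dual. A nonempty edge cut of $C$ is dual to a subgraph with all degrees even, and therefore has at least three edges. A 3-edge-connected cubic graph with more than two vertices is simple and 3-connected.

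Without pins, $x^0$ is a cubic point for $C$. Each north edge gives a chain of length three. Each remaining edge of the diagram gives a chain of length one, and so does each merged pair, through its closed port. All other chains have length zero.

With pins, a closed port at $z$ is another chain of length one. The two open ports subdivide two distinct edges of $C$ and join the new vertices by an edge whose chain is $\{z\}$. This operation preserves simple 3-connected cubic graphs. ■

Call a vertex of $V$ *ordinary* unless it is $z$ or one of the four vertices $a_0,a_1,b_0,b_1$ of a crossing. Every ordinary vertex lies in a region.

**Lemma 3.4** *In each $x^i$, the ordinary vertices of a region are connected by edges of value 1/2.*

**Proof:** The triangles of $Q$ in a region are connected through edges off the diagram. Two triangles that meet in an undoubled edge have inscribed triangles with a common vertex. So we need only bypass the closed ports at crossings and the doubled edges at pins.

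The triangle of $Q$ containing a closed port has a vertex off the diagram, by (iii). No other port triangle contains this vertex: the four ports of a crossing lie in different corners, and distinct crossings are far apart. We bypass the port by going around this vertex the other way. In the same manner, we bypass the doubled edge at a pin by going around the pin. Finally, every ordinary vertex belongs to an inscribed triangle that is not a closed port. ■

**Proof of Lemma 2.1:** Both points lie in the subtour polytope, by Lemmas 3.1 and 3.3.

(a) The inscribed triangles and the edges across doubled edges are drawn without crossings. The face around a crossing of the diagram has $a_0,a_1,b_1,b_0$ on its boundary in this cyclic order. So the edges $a_0a_1$ and $b_0b_1$ can be added inside it. Only the eight edges at $z$ remain. Every vertex other than $z$ has at most four neighbors.

(b) Give each ordinary vertex the color of its region. Give each of the four vertices of a crossing the color of its corner, and give $z$ the common color of the pins. Let $H$ be the set of vertices of color 1. Take the following teeth:

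* for each edge of $Q$ in the boundary that is neither north nor south, its two vertices;
* where the boundary passes through a crossing along the north and south edges, the set $\{a_0,a_1,b_0,b_1\}$;
* where it passes through a crossing in the other direction, the sets $\{a_0,a_1\}$ and $\{b_0,b_1\}$.

These teeth are disjoint, and every edge of either graph that leaves $H$ lies inside one of them. At both points, each tooth has $d(T_j)=2$ and $x(A_j,B_j)=1$. Modulo 2, the number of teeth equals the number of edges of $Q$ in the boundary that are not south edges. This number is odd by (iv), and there are at least three teeth by (ii). So we have a comb, and (2) shows that its excess is zero at both points.

(c) First let $i=0$. By Corollary 3.2, no edge of value 1/2 in $x^0$ leaves $H$. Color the vertices by membership in $H$. By Lemma 3.4, this defines a coloring of the regions. At each crossing, $a_0$ and $b_0$ have the colors of their corners.

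The number of teeth is the number of chain edges leaving $H$. The edge $rr'$ of a closed port does not leave $H$, since its ends lie in one region. The chain $a_0,a_1,b_1,b_0$ has an odd number of edges leaving $H$ exactly when the north edge is in the boundary. Therefore the boundary has an odd number of edges that are not south edges. By (iv), it contains the marked arc.

We now bound the excess at $x^1$ from below, using (2). Consider a crossing. Call a pattern of colors on its four corners *clean* if it gives neither a turn nor a collision. A turn differs from the nearest clean pattern in one position, and a collision differs in two. There are two sources of excess at the crossing.

* Suppose $a_1$ or $b_1$ differs in color from its corner. Its two port edges belong to $F$ and have total value 1 in $x^1$.
* Suppose the pattern on the vertices $a_0,a_1,b_1,b_0$ themselves is not clean. The chain edges leaving $H$ lie in disjoint teeth, so no two are adjacent. The only possibility is that $a_0$ or $b_0$ differs from the other three. This pattern is one change away from a clean one, and the edge $a_0b_0$ leaves $H$. If this edge is in $F$, it contributes 1 at $x^1$. Otherwise it lies inside a tooth with $x^1(A_j,B_j)=2$, whose term in (2) is at least 1.

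So the total contribution of the crossing is at least the distance from its corner pattern to a clean pattern. This distance is its share of the penalty.

If there are pins, then $z$ lies in no tooth. It has the color of the two pins whose ports are open in $x^0$. Each other pin whose color differs from that of $z$ contributes 1 to $x^1(F)$. Different crossings and pins use different edges and teeth, so their contributions add. Hence the excess at $x^1$ is at least the penalty.

For $i=1$, exchange north and south. The parity count then shows that the boundary has an odd number of edges that are not north edges, so it is nonempty. ■

## 4 The Toroidal Case

**Theorem 4.1** *Given a quarter-integral point $x$ of the subtour polytope, with $G_x$ of maximum degree four and embedded in the torus, it is NP-hard to distinguish between the following cases:*

1. *$x$ violates some comb inequality by 1/2;*
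2. *$x$ satisfies every comb inequality.*

We check each equation of (3) by an automaton with two states, and make all the automata read the same word $y$. Intersection of automata is a classical source of hardness [11]. Here it is the geometry that forces them to read the same word.

Fix an integer $w\in\{2,4\}$ and let $M=wm$. The *band* is a drawing on the cylinder $(\mathbb R/\mathbb Z)\times[0,2p+1]$, whose second coordinate we call *height*. It has $M$ *tracks*, numbered modulo $M$. Tracks $wk,\dots,wk+w-1$ each check the equation for $S_k$.

Track $s$ has a *state* $(s,j,\sigma)$ for each $0\le j\le p$ and $\sigma\in\{0,1\}$. This state is drawn as the vertical edge

$$\Bigl\{\frac{2s+\sigma}{2M}\Bigr\}\times[2j,2j+1].$$

The part of the cylinder between heights $2j-1$ and $2j$ is *layer $j$*. Suppose track $s$ checks $S_k$. For each $\sigma\in\{0,1\}$ and each *label* $b\in\{0,1\}$, put $\sigma'=\sigma+b$ if $j\in S_k$, and $\sigma'=\sigma$ otherwise. If $\sigma'\le1$, draw a *transition* with label $b$ from the top of $(s,j-1,\sigma)$ to the bottom of $(s,j,\sigma')$. It is the straight edge with horizontal displacement

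$$2b+\frac{\sigma'-\sigma}{2M}.$$

The *entry* of track $s$ is the bottom of $(s,0,0)$, and its *exit* is the top of $(s,p,1)$. The words spelled by ascending paths from entry to exit are exactly the solutions of the equation checked by the track.

**Lemma 4.2** *Two transitions with a common end have different labels. Two transitions in the same layer cross if and only if they have different labels.*

**Proof:** Given the track and the layer, the label and either one of $\sigma,\sigma'$ determine the other. This proves the first statement.

Transitions with label 0 are vertical and disjoint. For label 1, subtract the common shear of two revolutions. The transitions of track $s$ then stay in the interval $[2s/(2M),(2s+1)/(2M)]$, and these intervals are disjoint. Within a track, there is either one such transition or two parallel ones. So transitions with equal labels do not meet.

A transition with label 1 makes at least two revolutions. It therefore crosses every vertical transition of its layer at an interior point. ■

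In particular, no three transitions pass through one crossing. We say that a curve has a *fork* at a vertex if it uses two transitions there. By Lemma 4.2, these two transitions cross, so a simple curve cannot contain both of them entirely.

**Corollary 4.3** *A simple curve made of whole edges has no fork, and spells the same word on every track of a band that it traverses.*

A *stack* is a drawing on the torus formed by placing one or more bands above one another in cyclic order. Each band may be upright or upside down. Entries and exits are joined across the spaces between consecutive bands by disjoint edges called *links*, along which height is strictly monotone. The next lemma shows that the loop argument of [8] has nothing to work with in a stack.

**Lemma 4.4** *Every contractible simple closed curve in a stack has at least two turns.*

**Proof:** Suppose $\gamma$ is such a curve with at most one turn. It lifts to a closed curve $\tilde\gamma$ in the plane, where height is a real function. A local extremum of height on $\tilde\gamma$ can occur only at a fork or a turn. If $\gamma$ had no turn, it would consist of whole edges and have no fork. Since $\tilde\gamma$ has a highest point, $\gamma$ has exactly one turn.

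Let the turn be at a crossing of transitions $e$ and $f$. Then $\gamma$ contains the part of $e$ from the turn to one end $u$, and the part of $f$ from the turn to one end $v$. Every other edge used by $\gamma$ is used entirely. A fork must involve a partly used transition, so forks can occur only at $u$ and $v$.

Hence all local extrema of $\tilde\gamma$ are among the lifts of $u$, the turn, and $v$. These three points lie in a single lift of one layer. It follows that all of $\tilde\gamma$ lies in that lifted layer. So $\gamma$ uses only transitions, every vertex on it is a fork, and its only vertices are $u$ and $v$.

If $u=v$, then $\tilde\gamma$ consists of two straight line segments with different slopes and the same two ends. This is impossible.

If $u\ne v$, then a single transition $g$ joins them. By Lemma 4.2, the label of $g$ differs from the labels of both $e$ and $f$. But $e$ and $f$ cross, so their labels also differ. There are only two labels, a contradiction. ■

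**Proof of Theorem 4.1:** Form a stack from one band with $w=2$. Link the exit of track $s$ to the entry of track $s+2$, using parallel straight links. Mark one link, and use no pins. The links arrange the even tracks in one cyclic sequence and the odd tracks in another. Each sequence checks every equation of (3). The diagram has $O(m^2p)$ crossings. Let $x$ be the point of Corollary 2.2. It is quarter-integral, and its graph is as required by Lemma 2.1(a).

Suppose $y$ solves (3). In every track, take the path that spells $y$. By Lemma 4.2, these paths do not cross. Together with the links, they form two disjoint simple closed curves. Each goes $m$ times around the torus in the direction of height, so neither is contractible. Two such curves cut the torus into two annuli. Color one annulus 0 and the other 1. This coloring has penalty zero, and its boundary contains every link. So $x$ maximally violates a comb.

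Now suppose that (3) has no solution. A simple closed curve without turns has no fork, so it traverses all the even tracks or all the odd tracks. By Corollary 4.3, it would spell a solution of (3). Hence there is no such curve.

Consider a coloring with nonempty boundary and penalty at most one. Its boundary has no collision, so it consists of disjoint simple closed curves. Each of them has a turn. Thus the boundary is a single curve with exactly one turn. This curve separates the torus and is therefore contractible, contradicting Lemma 4.4. By Corollary 2.2, $x$ violates no comb. ■

An algorithm for $(\ast)$ must return a violated comb in the first case of the theorem, and cannot do so in the second. Together with [8], this gives the following.

**Corollary 4.5** *Assume P ≠ NP, and fix $g\geq0$. Task $(\ast)$ can be performed in polynomial time for all points whose graph has orientable genus at most $g$ if and only if $g=0$.*

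## 5 Extensions: Nearly Planar and Planar Graphs

### 5.1 One Additional Vertex

On the sphere, every simple closed curve is a boundary. We use four pins to make the unwanted curves expensive. All four are served by the single vertex $z$.

**Theorem 5.1** *It is NP-hard to distinguish the two cases of Theorem 4.1 for quarter-integral points of the subtour polytope whose graph becomes planar when one given vertex of degree eight is deleted.*

**Proof:** Take the band with $w=4$, and close it to a sphere with two discs. In the top disc, join the exits of tracks $s$ and $-1-s$ by parallel chords. In the bottom disc, join the entries of tracks $s$ and $3-s$ by parallel chords. Mark one chord.

In each disc, place a pin beyond each of the two outermost chords. Every chord then separates the two pins of its disc. Call the space between tracks $s$ and $s+1$ *gap $s$*. The top pins face gaps $-1$ and $2m-1$, and the bottom pins face gaps $1$ and $2m+1$.

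A top chord followed by a bottom chord takes track $s$ to track $s+4$. So the tracks form two cyclic sequences: those congruent to 0 or 3 modulo 4, and those congruent to 1 or 2. Each sequence checks every equation. Let $x$ be the point of Corollary 2.2.

If $y$ solves (3), the paths spelling $y$ and the chords form two disjoint simple closed curves. They are the boundary of a coloring in which the gaps alternate in color. All four pins face odd gaps, so the penalty is zero. Hence $x$ maximally violates a comb.

If (3) has no solution, then as before every simple closed curve has a turn. Suppose a coloring has nonempty boundary and penalty at most one. Its boundary is a single curve $\gamma$ with one turn, and all pins have the same color. So $\gamma$ bounds a disc containing no pin.

Pass to the double cover of the sphere branched at the four pins, which is a torus. The band lifts to two bands, one upright and one upside down. Each of the two discs lifts to an annulus between them. A chord separates the two branch points of its disc, so its lifts join the two boundary circles of that annulus. These lifts are disjoint, and we can choose the height on the annulus to be strictly monotone along all of them. Thus the lifted drawing is a stack.

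The disc bounded by $\gamma$ contains no branch point, so it lifts homeomorphically. The boundary of the lifted disc is a contractible simple closed curve with one turn. This contradicts Lemma 4.4. By Corollary 2.2, $x$ violates no comb. ■

### 5.2 The Amount of Violation in Planar Graphs

In the plane, the algorithm of [8] does distinguish the two cases of Theorem 4.1, so we cannot hope to eliminate the combs that it finds. We can make their violation small by moving $x$ close to $x^0$. We then repeat the instance enough times to rule out the combs that have excess zero at $x^0$.

**Theorem 5.2** *Fix an even integer $q\ge4$. Given a $1/q$-integral point $x$ of the subtour polytope, with $G_x$ planar and of maximum degree four, it is NP-hard to distinguish between the following cases:*

1. *$x$ violates some comb inequality by 1/2;*
2. *$x$ violates no comb inequality by more than $1/q$.*

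**Proof:** Draw the band with $w=2$ as an annulus in the plane, with the entries on the outside. Without adding crossings, join the exits of tracks $2k$ and $2k+1$ for $0\le k<m$. Also join the entries of tracks $2k+1$ and $2k+2$ for $0\le k<m-1$. The tracks are now connected in series, from the entry of track 0 to the entry of track $2m-1$.

Let $K=q/2$. Place $K$ copies of this drawing in disjoint discs, and connect their free entries in a ring by $K$ uncrossed edges. Mark one of these ring edges, and use no pins. Apply Lemma 2.1 and put

$$x=\Bigl(1-\frac1K\Bigr)x^0+\frac1K\,x^1.$$

This point is $1/q$-integral, and its graph is planar with maximum degree four.

If (3) has a solution, the paths spelling it form, with the connecting edges, a simple closed curve through all the copies. This curve has no turns and contains the marked arc. By Lemma 2.1(b), some comb has excess zero at $x$.

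Suppose (3) has no solution, and consider any comb. If its excess at $x^0$ is positive, then that excess is at least one. Its excess at $x$ is then at least $1-1/K$, so it is violated by at most $1/(2K)=1/q$.

Otherwise its excess at $x^0$ is zero. Lemma 2.1(c) gives a coloring whose boundary contains the marked edge. The boundary has even degree everywhere, and exactly two ring edges leave each copy. So the boundary contains all the ring edges.

If it had no turn or collision in some copy, it would cross that copy along a simple curve made of whole edges. By Corollary 4.3, this curve would traverse every track and spell a solution of (3). Hence every copy contributes at least one to the penalty. The excess of the comb at $x^1$ is therefore at least $K$, and its excess at $x$ is at least one. So this comb is not violated. ■

A comb has polynomial size, and its excess can be computed in polynomial time. Taking $q=4$, we obtain the following.

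**Corollary 5.3** *Deciding whether a point of the subtour polytope maximally violates a comb inequality is NP-complete, even for quarter-integral points whose graph is planar and has maximum degree four.*

For half-integral points with planar graphs, the same question is polynomial. By Proposition 1.1, every violated comb at such a point is maximally violated, so the algorithm of [8] decides it.
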